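# Attribute-efficient learning without squaring the number of variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty and Hellerstein showed that a membership query algorithm for a projection and embedding closed class can be made attribute-efficient, given a bound $r$ on the number of relevant variables. If the original algorithm asks $Q(n,s)$ queries on targets of size $s$, then their bounds, and those of later general reductions, contain the factor $Q(\Theta(r^2),s)$. We replace the quadratic argument by a linear one.

We give a randomized polynomial-time reduction that asks $O(rQ(2r,s)+r\log n)$ queries. We give deterministic polynomial-time reductions that ask $O(r^2Q(2r,s)\log n)$ queries when $n$ is large in terms of $r$, and $O(r^3\log r\;Q(O(r),s)\log n)$ queries for every $n$ when the class is also closed under identification of variables. With a precomputed table, both deterministic bounds can be made optimal up to powers of $\log r$. Finally, we show that if neither extra condition holds, no deterministic reduction with class-independent constants can replace $r^2$ by $r^{2-\epsilon}$.

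## 1 Introduction

Suppose that we can learn a class of Boolean functions with membership queries, and are told that the target depends on at most $r$ of its $n$ variables. If we knew those variables, we could run our algorithm on them alone. How much more must we pay for not knowing them?

Let the algorithm ask $Q(n,s)$ queries on targets of size $s$. Building on work of Blum, Hellerstein, and Littlestone [2], Bshouty and Hellerstein [8] showed that for a projection and embedding closed (p.e.c.) class, the dependence on $n$ can be made logarithmic in polynomial time. Their randomized reduction asks $O(r^3Q(2r^2,s)\log n)$ queries, and their deterministic reduction asks $O(r^8\log r\;Q(r^2,s)\log n)$. Both color the variables so that the relevant ones get distinct colors, and then treat each color as one variable. By the birthday bound, this takes about $r^2$ colors.

Later work reduced the other factors but kept this step (see the survey [4]). Using the perfect hash families of [3], Abasi, Bshouty, and Mazzawi [1] obtained the deterministic bound $O(r^2Q(2r^2,s)\log n)$ for non-adaptive learning of classes closed under identification of variables. The same families give $O(r^2Q(O(r^2),s)\log n)$ adaptively for all p.e.c. classes, and we regard this as the best earlier deterministic bound. Bshouty and Costa [5] gave a randomized non-adaptive reduction. The randomized adaptive reduction of Bshouty and Haddad-Zaknoon [7] runs the learner once on $O(r^2)$ colors, and then locates the relevant variables with $O(r\log n)$ queries. The term $Q(O(r^2))$ also appears in a recent reduction from testing to learning by Bshouty and Haddad [6]. They avoid it only at a cost inversely proportional to the least influence of a relevant variable.

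We show that the relevant variables need not get distinct colors. The following table gives the effect when $Q(n,s)$ grows as $n^d$, omitting constants and the dependence on $s$. Each new bound improves the exponent of $r$ for every $d>1$. Our algorithms are adaptive.

| Polynomial-time reduction | Best earlier bound | This paper |
|---|---|---|
| Randomized, all p.e.c. classes | $r^{2d}+r\log n$ | $r^{d+1}+r\log n$ |
| Deterministic, all p.e.c. classes, $\log n\ge16^r$ | $r^{2d+2}\log n$ | $r^{d+2}\log n$ |
| Deterministic, identification closed p.e.c. classes, all $n$ | $r^{2d+2}\log n$ | $r^{d+3}\log r\log n$ |

With a precomputed table of polynomial size, both deterministic bounds drop to $r^{d+1}\,\mathrm{polylog}(r)\log n$. A known bound for cover-free families shows that the exponent $d+1$ is optimal.

In Section 3 we prove the first two bounds. We run the learner on $2r$ variables, some of which are placeholders for relevant variables not yet found. The placeholder part of each query is replaced by independent bits of the same density. In Section 4 we prove the third bound. It rests on a structural property of learnable classes: each value of a function is attained near every maximal chain of the cube.

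In Section 5 we show that the extra conditions in the deterministic bounds cannot both be dropped. No deterministic reduction achieves $\mathrm{poly}(r,\log n)\,Q(r^{2-\epsilon},s)$ for all p.e.c. classes and all $n$, with a polynomial independent of the class. In this sense the quadratic argument in [8] is necessary for deterministic reductions, although it is unnecessary for randomized ones.

## 2 Definitions

We use the model of [8]. We write $[n]=\{1,\dots,n\}$, identify variables with their indices, and take $\log$ to base 2. For a class $C$ of Boolean functions, $C_n$ consists of its members on $n$ variables. Those with at most $r$ relevant variables form $C_n^r$. We assume $2\le r\le n$.

A *coloring* is a map $H:[n]\to[m]$. For $b\in\{0,1\}^m$, the assignment $b\circ H$ gives variable $u$ the value $b_{H(u)}$. The class $C$ is *identification closed* if $b\mapsto f(b\circ H)$ is in $C_m$ for all $f\in C_n$ and all $H$. It is *embedding closed* if this holds for all injective $H$. It is *projection closed* if fixing any set of variables of a member, and renumbering the others, yields a member.

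Every $f\in C$ has a size, which is preserved by embeddings and not increased by projections. We make no assumption about the effect of identification on size. A representation of an embedding of $f$ can be computed from one of $f$ in polynomial time.

Throughout, $C$ is p.e.c. and $\mathcal A$ is a deterministic algorithm that exactly learns $C$ with membership queries. It is given $n$, but not the size $s$ of the target. It runs in time polynomial in $n$ and $s$, never repeats a query, and asks at most $Q(n,s)\ge1$ queries, where $Q$ is non-decreasing in both arguments. Our algorithms are given $n$ and $r$, and their target is in $C_n^r$. Randomized algorithms may draw uniform integers from a finite range.

We denote by $\mu_p$ the product distribution in which each bit is 1 with probability $p$. For an assignment $b$, $|b|$ is its number of ones and $p(b)$ is its fraction of ones.

## 3 Attribute-efficient learning with $2r$ variables

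As in [2], our algorithms maintain a set $R$ of variables known to be relevant, initially empty, and enlarge it by binary search from counterexamples. The difficulty is to find the counterexamples with membership queries alone.

Let $f$ be the target, and let $U$ be its set of relevant variables outside $R$. For $a\in\{0,1\}^R$ and $y\in\{0,1\}^n$, let $f(a,y)$ be the value of $f$ when $R$ is set according to $a$ and the other variables according to $y$. Only $y|_U$ matters, so we use the same notation for $y\in\{0,1\}^U$. Put
$$h(a)=f(a,0),\qquad S_a=\{y\in\{0,1\}^U: f(a,y)\ne h(a)\}.$$
Some $S_a$ is nonempty if and only if $U\neq\emptyset$.

Add $m$ irrelevant *placeholder* variables to $h$, and run $\mathcal A$ on the resulting function. Let $T$ be its list of queries $(a,b)$, where $a\in\{0,1\}^R$ and $b\in\{0,1\}^m$. Then $|T|\le Q(|R|+m,s)$. As is standard (cf. [12]), these queries form a teaching set:

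$(*)$ Every function in $C_{|R|+m}$ that agrees with $h$ on $T$ is equal to $h$.

Indeed, $\mathcal A$ behaves identically on the two functions.

**Definition:** A *rule* specifies, given $R$ and $T$, an assignment $y\in\{0,1\}^n$ for each $(a,b)\in T$. A *pass* with this rule asks for all the corresponding values $f(a,y)$. It *succeeds* if one of them differs from $h(a)$. A group of rules is *complete for $f$* if, for every $R$ with $U\ne\emptyset$, some rule in the group gives a successful pass.

**Lemma 1** *Suppose that $N$ groups of at most $D$ rules each can be constructed and applied in polynomial time, and that for every $f\in C_n^r$ one of the groups is complete. Let $M\ge r$ be an upper bound on $|R|+m$. Then $C_n^r$ can be learned in polynomial time with $O((N+r)D\,Q(M,s)+r\log n)$ queries.*

**Proof:** A successful pass gives $f(a,y)\ne f(a,0)$. Binary search along a shortest path between these assignments finds a member of $U$ with $\lceil\log n\rceil$ queries. We add it to $R$ and recompute $T$. This happens at most $r$ times.

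Process the groups in order, restarting the current group after each success. There are at most $(N+r)D$ passes. When a complete group has been run through without success, $U$ is empty. At the end, choose $r$ variables containing $R$, set the others to 0, learn this projection with $\mathcal A$, and rename the variables in the output. $\Box$

For the rest of this section let $m=2r-|R|$, so that $|U|\le m/2$. The next lemma is a pointwise form of the classical comparison between sampling with and without replacement (cf. [10]). The two distributions need not be close, but one is at most a constant times the other.

**Lemma 2** *Let $b\in\{0,1\}^m$, let $|U|\le m/2$, and let $\phi:U\to[m]$ be a uniformly random injection. Then $\Pr[b\circ\phi=z]\le3\mu_{p(b)}(z)$ for every $z\in\{0,1\}^U$.*

**Proof:** Put $p=p(b)$, $v=p(1-p)$, and $m'=m-|U|$. The case $v=0$ is immediate. Otherwise, $b\circ\phi$ is distributed as the first $|U|$ bits of an $m$-bit sample from $\mu_p$, conditioned on having weight $|b|$. Hence
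$$\Pr[b\circ\phi=z]=\mu_p(z)\,\frac{\Pr[\mathrm{Bin}(m',p)=|b|-|z|]}{\Pr[\mathrm{Bin}(m,p)=|b|]}.$$
Since $|b|=mp$, the denominator is at least $(8mv)^{-1/2}$, by the usual Stirling estimate [13, Ch. 10, Lemma 7]. For $|\theta|\le\pi$ we have
$$|1-p+pe^{i\theta}|^2=1-4v\sin^2(\theta/2)\le e^{-4v\theta^2/\pi^2}.$$
By Fourier inversion, the numerator is therefore at most
$$\frac1{2\pi}\int_{-\infty}^{\infty}e^{-2m'v\theta^2/\pi^2}\,d\theta=\sqrt{\frac{\pi}{8m'v}}.$$
The ratio is at most $\sqrt{\pi m/m'}\le\sqrt{2\pi}<3$. $\Box$

**Lemma 3** *If $U\ne\emptyset$, then $\sum_{(a,b)\in T}\mu_{p(b)}(S_a)\ge1/3$.*

**Proof:** For each injection $\phi:U\to[m]$, the function $(a,b)\mapsto f(a,b\circ\phi)$ is an embedding of a projection of $f$, and so is in $C_{2r}$. It differs from $h$. By $(*)$, some $(a,b)\in T$ has $b\circ\phi\in S_a$. Averaging over $\phi$ gives $\sum_{(a,b)\in T}\Pr[b\circ\phi\in S_a]\ge1$. Now apply Lemma 2. $\Box$

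**Randomized Construction** In each pass, and independently for each $(a,b)\in T$, draw $y$ from $\mu_{p(b)}$.

**Theorem 1** *Let $C$ be a p.e.c. class that is learnable in polynomial time with $Q(n,s)$ membership queries. Given $r$ and $\delta$, a randomized algorithm learns $C_n^r$ with probability at least $1-\delta$, in time polynomial in $n$, $s$, and $\log(1/\delta)$, using*
$$O\big((r+\log(1/\delta))\,Q(2r,s)+r\log n\big)$$
*membership queries.*

**Proof:** Make $N=\lceil8r+32\ln(1/\delta)\rceil$ random passes. Update $R$ after each success, and produce the output, as in Lemma 1. By Lemma 3, while $U\neq\emptyset$ each pass succeeds with conditional probability at least $1-e^{-1/3}>1/4$. At most $r$ successes are needed. By the Chernoff bound, the probability of failure is at most $\Pr[\mathrm{Bin}(N,1/4)<r]\le e^{-N/32}\le\delta$. $\Box$

We next derandomize this algorithm when $\log n\ge16^r$. A direct use of conditional expectations would examine about $n^r$ sets of variables. We first give the variables short labels, using the Wronskian argument of Guruswami and Kopparty [11].

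**Deterministic Construction** Let $q$ be a prime with $n^{1/r^2}\le q\le4n^{1/r^2}$. Note that $q>r^2$. Identify the variables with distinct polynomials in $\mathbb F_q[X]$ of degree less than $r^2$. Let $\Lambda$ be the set of polynomials of degree less than $2r$. For $\alpha=1,\dots,r^2$, define the labeling $L_\alpha:[n]\to\Lambda$ by $L_\alpha(g)=g\bmod(X-\alpha)^{2r}$.

**Lemma 4** *For every set $V$ of at most $r$ variables, some $L_\alpha$ is injective on $V$.*

**Proof:** We may assume $|V|\ge2$. Let $g_1,\dots,g_d$ be a basis of the span of $V$. Linearly independent polynomials whose degrees are below the characteristic have a nonzero Wronskian $\det(g_j^{(i-1)})_{i,j\in[d]}$ (see [11]). Here the Wronskian has degree less than $r^3$.

If $L_\alpha$ is not injective on $V$, some nonzero member of the span is divisible by $(X-\alpha)^{2r}$. We may take it to be $g_1$, since a change of basis multiplies the Wronskian by a nonzero constant. As $d\le r$, the first column, and hence the Wronskian, is divisible by $(X-\alpha)^r$. This is possible for fewer than $r^2$ values of $\alpha$. $\Box$

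**Theorem 2** *Let $C$ be a p.e.c. class that is learnable in polynomial time with $Q(n,s)$ membership queries. Given $r$ with $\log n\ge16^r$, a deterministic polynomial-time algorithm learns $C_n^r$ using $O(r^2Q(2r,s)\log n)$ membership queries.*

**Proof:** Let $\mathcal P$ be the set of fractions in $[0,1]$ with denominator at most $2r$. A *requirement* consists of a set $U'\subseteq\Lambda$ of size at most $r$ and a list $(p_t,Z_t)_{t\in[4^r]}$, where $p_t\in\mathcal P$, $Z_t\subseteq\{0,1\}^{U'}$, and $\sum_t\mu_{p_t}(Z_t)\ge1/3$. For each $U'$ there are at most $(2^{4r}2^{2^r})^{4^r}\le2^{16^r}\le n$ lists. The number of requirements is therefore at most
$$K=n(|\Lambda|+1)^r=n^{O(1)}.$$

Let $D=\lceil3\ln K\rceil+1$. We construct vectors $Y(j,t,p)\in\{0,1\}^\Lambda$, for $j\in[D]$, $t\in[4^r]$, and $p\in\mathcal P$. They *meet* a requirement if $Y(j,t,p_t)|_{U'}\in Z_t$ for some $j$ and $t$.

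If each $Y(j,t,p)$ is drawn independently from $\mu_p$, a requirement is missed with probability at most $e^{-D/3}<1/K$. After any of the bits have been fixed, this probability is a product over $(j,t)$ of sums of at most $2^r$ terms. So the method of conditional expectations finds, in time polynomial in $n$, vectors that meet all requirements.

Form one group for each $\alpha$. Its $j$th rule assigns $y=Y(j,t,p(b))\circ L_\alpha$ to the $t$th member $(a,b)$ of $T$. (Note that $|T|\le4^r$.) By Lemma 4, some $L_\alpha$ is injective on the relevant variables of $f$, and so identifies $U$ with a subset of $\Lambda$. If $U\ne\emptyset$, then by Lemma 3 the pairs $(p(b),S_a)$, padded with empty sets, form a requirement. Thus this group is complete. Apply Lemma 1 with $N=r^2$, $D=O(\log n)$, and $M=2r$. $\Box$

## 4 Deterministic learning of identification closed classes

We now remove the restriction on $n$ for identification closed classes. Examples of such classes are parity functions, polynomials of bounded degree, and terms with a bounded number of negations.

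A coloring $H:[n]\to[m]$ defines the rule that assigns $y=b\circ H$ to $(a,b)$. For an identification closed class, this rule succeeds as soon as some counterexample is constant on each color class. We therefore look for counterexamples of a simple form.

**Lemma 5** *There is a constant $k\ge1$ such that no function in $C_{2k}$ differs from a constant function at exactly one assignment, with that assignment having weight $k$.*

**Proof:** Suppose that $g\in C_{2k}$ differs in this way from the constant $\sigma$. Then $\sigma\in C$, because it is a projection of $g$. Permuting the variables of $g$ gives $\binom{2k}k\ge2^k$ functions that differ from $\sigma$ on disjoint sets. This remains true when irrelevant variables are added. Hence $\mathcal A$ asks at least $2^k$ queries on the target $\sigma$ with any number $\nu\ge2k$ of variables. The size of $\sigma$ does not depend on $\nu$. For $\nu=2k$ and $k$ large, this contradicts the polynomial running time. $\Box$

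Fix such a $k$. The next lemma says that, in any order of the variables, some counterexample consists of ones followed by zeros, apart from a few exceptions.

**Lemma 6** *Suppose that $S_a\ne\emptyset$, and let $\chi:U\to[q]$ be any map. There are $y\in S_a$, $t\in[q]$, and $E\subseteq U$ with $|E|<2k$ such that, for every $u\in U\setminus E$, $y_u=1$ if $\chi(u)<t$ and $y_u=0$ if $\chi(u)>t$.*

**Proof:** List $U$ in non-decreasing order of $\chi$. For $y\in\{0,1\}^U$, let $\alpha(y)$ be the position of the $k$th zero from the left, or $|U|+1$ if there is none. Let $\beta(y)$ be the position of the $k$th one from the right, or 0 if there is none. Choose $y\in S_a$ to maximize $\alpha(y)-\beta(y)$.

Suppose that $\alpha(y)<\beta(y)$. Consider the projection of $f$ that leaves free the first $k$ zeros and the last $k$ ones of $y$, and otherwise agrees with $(a,y)$. It differs from the constant $h(a)$ at an assignment of weight $k$. By Lemma 5, it also differs from this constant somewhere else. So some $y'\in S_a$ is obtained from $y$ by flipping a nonempty subset of these $2k$ bits.

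Zeros are flipped only at positions at most $\alpha(y)$, and ones only at positions at least $\beta(y)>\alpha(y)$. Therefore $\alpha(y')\ge\alpha(y)$, strictly if a zero is flipped. Likewise $\beta(y')\le\beta(y)$, strictly if a one is flipped. This contradicts the choice of $y$.

Thus $\beta(y)\le\alpha(y)$. Let $j=\max(\beta(y),1)$. There are fewer than $k$ zeros before position $j$ and fewer than $k$ ones after it. Let $E$ consist of these variables, and let $t$ be the value of $\chi$ at position $j$. $\Box$

**Definition:** Let $V\subseteq[n]$, $\chi:[n]\to[q]$, $t\in[q]$, and $E\subseteq V$. A coloring $H$ *fits* $(\chi,t,E)$ on $V$ if, whenever distinct $u,v\in V$ have the same color, neither is in $E$, and $\chi(u),\chi(v)$ are both less than $t$ or both greater than $t$. A group of colorings is *sufficient for $V$* if there is a $\chi$ such that every triple $(\chi,t,E)$ with $|E|<2k$ is fitted on $V$ by a member of the group.

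A group that is sufficient for $V$ is also sufficient for every subset of $V$.

**Lemma 7** *Let $C$ be identification closed. A group of colorings $[n]\to[m]$ that is sufficient for the relevant variables of $f$ is complete for $f$.*

**Proof:** Suppose that $U\ne\emptyset$, and choose $a$ with $S_a\ne\emptyset$. Take $\chi$ from the definition, take $y,t,E$ from Lemma 6, and let $H$ fit $(\chi,t,E)$. Then $y$ is constant on each color class of $H$ in $U$, so $y=(b\circ H)|_U$ for some $b$. The function $(a',b')\mapsto f(a',b'\circ H)$ therefore differs from $h$. It belongs to $C_{|R|+m}$, so by $(*)$ it differs from $h$ on $T$. $\Box$

It remains to construct sufficient groups. We use conditional expectations over pairs of variables, as Porat and Rothschild [14] did in constructing codes.

**Deterministic Construction** Put
$$\ell=\lceil\log r\rceil,\quad\lambda=\lceil\log n\rceil,\quad N=r\lambda,\quad m_0=(6k+13)r,\quad D_0=m_0\ell.$$
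For maps $\chi_i:[n]\to[r]$ and $\psi_{ij}:[n]\to[m_0]$, with $i\in[N]$ and $j\in[D_0]$, define
$$X_i(u,v)=|\{j:\psi_{ij}(u)=\psi_{ij}(v)\}|,$$
$$Z_i(u,v)=\mathbf 1[\chi_i(u)=\chi_i(v)]+\max(X_i(u,v)-3\ell,\,0).$$
Choose the maps so that
$$\sum_{i\in[N]}Z_i(u,v)\le5\lambda\qquad\text{for all }u\ne v.\tag{1}$$
The $i$th group consists of the colorings
$$u\mapsto\big(\mathrm{sign}(\chi_i(u)-t),\ \psi_{ij}(u)\big),\qquad t\in[r],\ j\in[D_0].$$
The sign is $-1$, $0$, or $1$, so there are $3m_0$ colors.

**Lemma 8** *The deterministic construction can be carried out in time polynomial in $n$. For every $V$ with $|V|\le r$, one of its groups is sufficient for $V$.*

**Proof:** For independent uniform maps, $\mathbb E\,2^{X_i}=(1+1/m_0)^{D_0}\le2^{2\ell}$. Hence
$$\mathbb E\,2^{Z_i}\le(1+1/r)(1+2^{-\ell})\le2^{3/r}.$$
The potential $\sum_{u<v}2^{\sum_iZ_i(u,v)}$ thus has expectation at most $n^22^{3\lambda}\le2^{5\lambda}$. Its conditional expectation is computable in polynomial time after any of the values have been fixed, since for each pair the undetermined collision events are independent. Fixing the values one at a time, without increasing this expectation, gives (1).

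Sum (1) over the pairs in $V$. For some $i$, the sum of $Z_i(u,v)$ over these pairs is at most $5\lambda\binom r2/N\le3r$. Take $\chi=\chi_i$, and fix $t$ and $E$. Call a pair in $V$ *critical* if it meets $E$, or if $\chi$ maps both its members to $t$. There are at most $(2k+3)r$ critical pairs. The number of $j$ for which $\psi_{ij}$ fails to separate some critical pair is at most
$$\sum_{\{u,v\}\text{ critical}}X_i(u,v)\le3\ell(2k+3)r+3r<D_0.$$
For any other $j$, the coloring indexed by $(t,j)$ fits $(\chi,t,E)$. $\Box$

There are $r\lambda$ groups, each with $O(kr^2\log r)$ colorings. Lemmas 1, 7, and 8 now give the following theorem.

**Theorem 3** *Let $C$ be a projection and identification closed class that is learnable in polynomial time with $Q(n,s)$ membership queries. Given $r$, a deterministic polynomial-time algorithm learns $C_n^r$ using*
$$O\big(r^3\log r\;Q(O(r),s)\log n\big)$$
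*membership queries.*

The constants depend on the class only through $k$. With absolute constants, the bound is $O(kr^3\log r\;Q(O(kr),s)\log n)$.

We can also arrange that $k=O(\log(2Q(r,s)))$. Lemma 6 uses Lemma 5 only when $2k\le r$, and only for constants that are values of $h$. So take the least $k\geq1$ such that $2^k$ exceeds the number of queries $\mathcal A$ asks on the constant $f(0)$ with $r$ variables. If $f$ is ever seen to take the other value, restart with a $k$ that works for both constants. Until then, $R$ is empty and $h$ is the constant $f(0)$. Every constant used is a projection of $f$, and so has size at most $s$.

Smaller groups exist, although we do not know how to construct them deterministically in polynomial time.

**Randomized Construction** With $\ell$ and $\lambda$ as above, put
$$q=\lceil r/\ell\rceil,\qquad m_1=64\ell^2+32k\ell,\qquad D_1=(2k+1)(\ell+1)+2.$$
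To form a group, choose independent uniform maps $\chi:[n]\to[q]$ and $\psi_1,\dots,\psi_{D_1}:[n]\to[m_1]$, and take the colorings $u\mapsto(\chi(u),\psi_j(u))$. Form $(r+1)\lambda$ groups independently.

**Lemma 9** *With probability at least $1-1/n$, for every $V$ with $|V|\le r$ one of these groups is sufficient for $V$.*

**Proof:** Fix $V$ of size $r$, and consider one group. If $X$ is the number of members of $V$ in a given class of $\chi$, then $\Pr[X\ge8\ell]\le2^{-8\ell}\,\mathbb E\,2^X\le2^{-6\ell}$. So with probability at least $3/4$, every class has fewer than $8\ell$ members of $V$. Assume that this holds.

The $j$th coloring fits $(\chi,t,E)$ provided that $\psi_j$ separates the critical pairs on which $\chi$ is constant. There are at most $32\ell^2+16k\ell=m_1/2$ such pairs, so this has probability at least $1/2$. There are at most $(r+1)^{2k+1}\le2^{D_1}/4$ choices of $(t,E)$. Thus the group is sufficient for $V$ with probability at least $1/2$. A union bound over the at most $n^r$ sets $V$ completes the proof. $\Box$

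**Theorem 4** *Let $C$ be a p.e.c. class that is learnable in polynomial time with $Q(n,s)$ membership queries. Given $r$ and a table of size polynomial in $n$ that does not depend on the target, a deterministic polynomial-time algorithm learns $C_n^r$ using*

- *$O(r\,Q(2r,s)\log n)$ queries, if $\log n\ge2^r$;*
- *$O(r\log r\;Q(O(r\log r),s)\log n)$ queries for every $n$, if $C$ is identification closed.*

*A table that works for all targets can be sampled in polynomial time with probability at least $1-1/n$.*

**Proof:** The second bound follows from Lemmas 1, 7, and 9. For the first, note that $|C_n^r|\le n^r2^{2^r}\le n^{r+1}$. Apply Theorem 1 with $\delta=n^{-r-2}$, and take a union bound over the targets. The random choices can be made in advance, as one vector for each pass, each position in $T$, and each bias in $\mathcal P$. Since $|T|\le4^r\le\log^2n$, this table has polynomial size. $\Box$

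These bounds are nearly optimal. Fix an integer $d\ge1$, and let $C$ consist of the constants and the terms with at most $d$ negated variables. This class is projection and identification closed. It is learnable with $O(n^d)$ queries: try all assignments with at most $d$ zeros, and if one satisfies the target, flip each of its bits in turn.

On the target 0, a deterministic learner for $C_n^r$ must query a satisfying assignment of every term with $d$ negated and $r-d$ unnegated variables. Such a set of assignments is a cover-free family. By the bound of Stinson, Wei, and Zhu [15], for $n$ large in terms of $r$ its size is
$$\Omega\left(\frac{r\binom rd}{\log\binom rd}\log n\right)=\Omega\left(\frac{r^{d+1}}{\log r}\log n\right).$$
For this class, the first bound of Theorem 4 is thus tight within a factor $O(\log r)$, and the second within a power of $\log r$.

## 5 Negative result for deterministic reductions

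We show that without a condition on $n$ or on the class, the argument $r^2$ cannot be lowered. We construct a class in which the zero function is easy to recognize on $r^{2-\epsilon}$ variables, but much harder to recognize on $r^2$ variables.

Fix an integer $c\ge1$ and $0<\epsilon<1$. Let $r$ be sufficiently large, and put
$$n=r^2,\qquad M=\lfloor r^{2-\epsilon}\rfloor,\qquad J=\lceil r^{1-\epsilon/4}\rceil,\qquad d=\lceil4(2c+7)/\epsilon\rceil,$$
$$d'=d^2+2d,\qquad B=r^{2d'+1},\qquad j_0=\lfloor\log(B/r)\rfloor.$$

Polynomials in this section are multilinear over $\mathbb F_2$. A *top monomial* is one of maximum degree, and we identify it with its set of variables. We use two standard facts. A nonzero polynomial of degree at most $d'$ equals 1 on at least a $2^{-d'}$ fraction of the cube. A top monomial survives when variables outside it are fixed.

Choose a list $T_0$ of $B$ vectors in $\{0,1\}^M$ with the following properties.

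(i) Every nonzero polynomial of degree at most $d'$ equals 1 on at least $2^{-d'-1}B$ entries of $T_0$.

(ii) Every pattern on every set of $j_0$ coordinates occurs in at least one entry, and in at most $4r$ entries.

A random list has both properties with high probability, by Chernoff bounds. For (i), there are at most $2^{r^{2d'}}$ polynomials, and each fails with probability at most $\exp(-2^{-d'}B/8)$. For (ii), there are $2^{O(\log^2r)}$ patterns. Each has expected count in $[r,2r)$, and fails with probability at most $2e^{-r/3}$.

Let $\nu=\lceil\log M\rceil+2$. Let $\beta_1,\dots,\beta_\nu\in\{0,1\}^M$ be the rows of a matrix whose columns are distinct and non-constant. Let $T^*$ consist of $T_0$ and all vectors within Hamming distance $d$ of some $\beta_i$. Then $|T^*|\le2B$.

**Definition:** Let $F$ be a subcube, and let $\phi$ be an injection from its free variables to $[M]$. For $\tau\in\{0,1\}^M$, let $x_\tau$ be the point of $F$ whose free part is $\tau\circ\phi$. A function $g$ of at most $r$ variables is *exposed* if, for every subcube $F$ on which $g$ is not identically zero and every $\phi$, some $\tau\in T^*$ has $g(x_\tau)=1$.

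**Lemma 10** *For every $W\subseteq\{0,1\}^n$ with $|W|\le2Br^c$, there are a set $U$ of $r$ variables and a nonzero exposed function $g$ on $U$ such that $g(w|_U)=0$ for all $w\in W$.*

**Proof:** *Choice of $U$.* Given $\omega=(w_1,\dots,w_\nu)\in W^\nu$, give variable $u$ the color $j\in[M]$ if $(w_1(u),\dots,w_\nu(u))$ is the $j$th column of the matrix above. If there is no such $j$, leave $u$ uncolored. We claim that some set $U$ of $r$ variables has the following property.

(iii) There are no $\omega\in W^\nu$ and $I\subseteq U$, $|I|\le d$, such that the colored members of $U\setminus I$ number at least $J-d$ and all have different colors.

Draw $r$ variables independently and uniformly. They are distinct with probability at least $1/2$. Fix $\omega$ and the positions of the draws that form $I$. Conditioned on which of the other draws are colored, their colors are independent and identically distributed. The probability that $J-d$ such colors are distinct is greatest for the uniform distribution. It is therefore at most
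$$\exp\left(-\frac{(J-d)(J-d-1)}{2M}\right)=\exp(-\Omega(r^{\epsilon/2})).$$
There are at most $|W|^\nu(r+1)^d=2^{O(\log^2r)}$ choices of $\omega$ and positions. This proves the claim.

*Choice of $g$.* Let $X=\{w|_U:w\in W\}$ and $K=2^{-d'-3}B/r$. There is a set $X'\subseteq X$ of size at most $r^{c+3}$ that meets every subcube containing at least $K$ points of $X$. Indeed, $\lceil2r|X|/K\rceil\le r^{c+3}$ random points of $X$ miss such a subcube with probability at most $e^{-2r}$, and there are only $3^r$ subcubes.

The *span* of two points is the smallest subcube containing both. Choose a nonzero polynomial $P$ on $U$, of degree at most $d$, that vanishes on the span of $x$ and $x'$ whenever $x,x'\in X'$ are at distance at most $J$ (including $x=x'$). Such a $P$ exists, because the number of homogeneous linear conditions is at most
$$r^{2c+6}(J+1)^d=O(r^{d-1})<\binom rd.$$
Define $g(x)=1$ if and only if $P(x)=1$ and $x\notin X$. Then $g$ vanishes on $X$.

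*Verification.* If a subcube $F$ has dimension less than $j_0$, then by (ii), for any $\phi$, every point of $F$ is $x_\tau$ for some $\tau\in T_0$. Now let $F$ have dimension at least $j_0$, suppose that $P$ is not identically zero on $F$, and fix $\phi$. We show that $g(x_\tau)=1$ for some $\tau\in T^*$. This proves that $g$ is exposed. Taking $F$ to be the whole cube, it also proves that $g$ is nonzero.

Assume to the contrary that
$$\tau\in T^*\text{ and }P(x_\tau)=1\quad\text{imply}\quad x_\tau\in X.\tag{2}$$

Suppose first that $\dim F>J$. Let $I$ be a top monomial of $P|_F$. For each $i$, we can change $\beta_i$ on $\phi(I)$ to obtain $\tau_i\in T^*$ with $P(x_{\tau_i})=1$. By (2), $x_{\tau_i}=w_i|_U$ for some $w_i\in W$. Consider the coloring given by $(w_1,\dots,w_\nu)$. The fixed variables of $F$ have constant columns, and so are uncolored. Each free variable $u\notin I$ has color $\phi(u)$. This contradicts (iii).

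Suppose next that $j_0\le\dim F\le J$. Let $F'$ be obtained from $F$ by fixing at most $d^2+d$ more variables, with $P$ not identically zero on $F'$. Then $\tau\mapsto P(x_\tau)\,\mathbf 1[x_\tau\in F']$ is a nonzero polynomial of degree at most $d'$. By (i), it equals 1 on at least $2^{-d'-1}B$ entries of $T_0$. By (ii), at most $4r$ entries give the same point $x_\tau$. By (2), $F'$ therefore contains at least $K$ points of $X$. Thus every such $F'$ meets $X'$.

We now use the degree reduction argument of Nisan and Smolensky (see [9]). Start with $G=F$, and let $I$ be a top monomial of $P|_G$. Let $G_0$ and $G_1$ be the subcubes of $G$ on which $I$ is set to all zeros and to all ones. (Both equal $G$ if $I$ is empty.) If $P$ vanishes on $G_0$ or on $G_1$, then every top monomial of $P|_G$ meets $I$. In that case, fix $I$ to values that keep $P$ nonzero, and repeat with the resulting subcube as $G$. Each repetition fixes at most $d$ variables and lowers the degree.

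After fixing at most $d^2$ variables, we thus reach $G$ and $I$ such that $P$ vanishes on neither $G_0$ nor $G_1$. So there are points $x\in X'\cap G_0$ and $x'\in X'\cap G_1$. They lie in $F$, and hence are at distance at most $J$. Their span lies in $G$ and leaves every variable of $I$ free, so $P$ does not vanish on it. This contradicts the choice of $P$. $\Box$

**Theorem 5** *For all $c\ge1$ and $0<\epsilon<1$, and all sufficiently large $r$, there is a p.e.c. class $C$ with the following properties. It is learnable in polynomial time with a non-decreasing query bound $Q$, where $Q(\lfloor r^{2-\epsilon}\rfloor,1)=r^{O(1)}$. For $n=r^2$, every deterministic algorithm that learns $C_n^r$, regardless of its running time, asks more than*
$$r^c\,Q(\lfloor r^{2-\epsilon}\rfloor,1)$$
*membership queries on a target of size 1.*

**Proof:** Let $C$ consist of all embeddings of exposed functions. Projections of exposed functions are exposed, so $C$ is p.e.c. Give the zero function size 1 and all other functions size 2.

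On $m\le M$ variables, the learner queries the first $m$ coordinates of each member of $T^*$. If all answers are 0, the target is 0. Otherwise, or if $m>M$, it interpolates the target, a polynomial of degree at most $r$, from the assignments of weight at most $r$. This takes polynomial time, since $r$ is fixed for the class. We may take $Q(m,1)=2B$ for $m\le M$, and $Q(m,s)=2B+(m+1)^r$ in all other cases.

Let $W$ be the set of queries that a deterministic learner for $C_n^r$ asks on the target 0. If $|W|\le2Br^c$, Lemma 10 gives a nonzero function in $C_n^r$ with the same answers, which is impossible. $\Box$

The class in Theorem 5 depends on $r$. The theorem therefore rules out reductions whose constants are independent of the class, as are those of [1], [8], and Theorems 1 and 2. Since $c$ is arbitrary, additional powers of $\log n$ and $\log Q$, such as those in the remark after Theorem 3, do not help. In contrast, Theorem 1 learns the same target with $O(rB)$ queries.

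We do not know whether a single class exhibits this gap for infinitely many $r$, or whether the factor $r$ multiplying $Q(2r,s)$ in Theorem 1 is necessary.
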